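# Minimax Q-learning with log-concave covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** In two-stage Q-learning with binary randomized treatments and a linear second-stage treatment effect, the first-stage parameters are non-smooth functionals of a $q$-dimensional effect vector. Substituting least squares for this vector produces a worst-case error of order $\sqrt{q/n}$, and with discrete covariates only a logarithmic improvement is possible in general. We show that continuous covariates permit a polynomial improvement. For every known isotropic log-concave covariate law, with sub-exponential outcomes and no margin or sparsity condition, the minimax error for the gain of the optimal second-stage rule has exact order $\min\{1,q^{1/4}/\sqrt n\}$. The upper bound extends to first-stage coefficients, which can therefore be estimated from far fewer than $q$ patients. For Gaussian errors and a well-conditioned design we obtain two further rates, each sharp up to logarithms. Over known mixtures of $J\le q$ log-concave strata the rate is $(Jq)^{1/4}/\sqrt n$, when $n\gtrsim q\log q$. Not knowing a log-concave law adds a term $q/n$, when $n\gtrsim q\log^2q$ and the effect is bounded. The estimators replace part of the treatment effect by Gaussian noise. We do not show that they can be computed in polynomial time.

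*AMS subject classifications:* Primary 62C20, 62G05; secondary 52A23.
*Keywords and phrases:* Dynamic treatment regimes, log-concavity, non-regularity, Q-learning, stochastic localization.

## 1. Introduction

The merit of an initial treatment depends on how well the patient can be treated afterwards. Q-learning accounts for this by working backwards: it fits the last stage, credits each patient with the outcome predicted under the better final treatment, and regresses this pseudo-outcome on the earlier history. The maximization makes the first-stage parameters non-regular whenever some patients are indifferent between the final treatments [12, 27].

Several remedies are available. Moodie and Richardson [25] and Chakraborty et al. [4] threshold the estimated effects. Song et al. [28] identify the indifferent patients by penalization when the covariates are discrete, and Goldberg, Song and Kosorok [11] carry this over to continuous covariates. The oracle results in [11, 28] hold at a fixed law in a fixed dimension, and do not persist under local alternatives [20]. Later methods give root-$n$ inference for the optimal value under a margin condition, provided that the treatment effect is estimated well enough [24, 30].

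The passage from discrete to continuous covariates in [11] suggests a more basic question. How accurately can a first-stage parameter be estimated *uniformly* in the second-stage effect, and how does the answer depend on the type of covariates? With $q$ equally likely categories the problem is that of estimating an $\ell_1$-norm, for which Cai and Low [3] found the rate $\sqrt{q/(n\log q)}$. For Gaussian covariates with known covariance, Kong et al. [19] estimate the optimal value to accuracy $\epsilon$ from about $\sqrt q/\epsilon^2$ observations, using the fact that a Gaussian effect is determined by its first two moments. Lee et al. [21] treat general well-conditioned covariates with known moments and need $\sqrt q\,2^{O(1/\epsilon)}$ observations. They conjecture that the exponential factor is unavoidable in that generality. Thus a polynomial gain over $\sqrt{q/n}$ has rested on the special structure of the Gaussian law.

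We show that, for two treatments, log-concavity is enough. The coordinates may be dependent, skewed or bounded, and the treatment effect may be far from Gaussian. Our procedure keeps the part of the estimated effect that is needed to reproduce non-Gaussian features, and replaces the remainder by independent Gaussian noise of the right variance.

We obtain four results.

1. A Gaussian random direction in an isotropic log-concave vector nearly satisfies the Gaussian integration-by-parts formula against all half-spaces simultaneously. This is the main technical step.
2. For a known log-concave law and sub-exponential outcomes, $O(\sqrt q/\epsilon^2)$ patients suffice for accuracy $\epsilon$. For the gain of the optimal rule, this is optimal up to a constant at *each* isotropic log-concave law.
3. For mixtures of $J\le q$ log-concave strata the worst-case rate is $(Jq)^{1/4}/\sqrt n$, up to logarithms. This joins the continuous case $J=1$ to the discrete case $J=q$.
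4. Ignorance of a log-concave law costs an additional $q/n$, up to logarithms.

The last two results assume Gaussian errors, a well-conditioned design, and a sample size exceeding $q$ by a logarithmic factor.

Section 2 isolates the non-regular functional, and Section 3 defines the estimators. The upper and lower bounds are stated in Section 4 and discussed in Section 5. The Appendix contains the proofs.

## 2. Q-learning and the cost of non-regularity

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The letters $c,C$ denote positive absolute constants, and $C_K$ depends only on $K$. We put $\ell=\log(eq)$. A law is *log-concave* if it has a log-concave density on the affine hull of its support; point masses are included. It is *isotropic* if it has mean zero and identity covariance.

We observe $n$ independent trajectories. The history $H$ available before the second treatment contains the first-stage regressors $Z_1$, the first reward $R_1$, and tailoring covariates $S\in\mathbb R^q$. The second treatment $A$ is uniform on $\{-1,1\}$ and independent of $H$. The final reward satisfies
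$$E[Y\mid H,A]=g(H)+A\,\psi'S. \tag{1}$$
The first-stage parameter $\theta_1$ is the least-squares coefficient of the pseudo-outcome $R_1+g(H)+|\psi'S|$ on $Z_1$. Since $E[Y\mid H]=g(H)$,
$$\theta_1=(EZ_1Z_1')^{-1}\big\{E[Z_1(R_1+Y)]+E[Z_1|\psi'S|]\big\}. \tag{2}$$
Only the last term is not the mean of an observable quantity. We therefore study
$$T=T_\nu(\psi)=E[\omega|\psi'S|]=\int|\psi's|\,\nu(ds),\qquad \nu(ds)=E[\omega;S\in ds], \tag{3}$$
where $\omega$ is a function of $H$, such as a coordinate of $Z_1$. For $\omega=1$, $T$ is the gain of the optimal second-stage rule over randomization.

For $K\ge1$, let $\mathcal N(J,K)$ be the set of signed measures $\nu=\sum_{j=1}^Jc_j\nu_j$, where the $\nu_j$ are log-concave probability measures and
$$\sum_j|c_j|\le K,\qquad \sum_j|c_j|M_j\preceq KI,\qquad M_j=\int ss'\,\nu_j(ds).$$
Our assumption on the covariates is the following.

**(A)** $\nu\in\mathcal N(J,K)$.

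To interpret (A), divide the patients into $J_0$ strata by first treatment, response status and other categorical variables. Suppose that $(\omega,S)$ is log-concave within each stratum. The positive and negative parts of a coordinate are log-concave functions. Hence (A) holds with $J=2J_0$, provided that $E|\omega|\le K$ and $E|\omega|SS'\preceq KI$. A stratum may lie on the indifference hyperplane $\{s:\psi's=0\}$, which is the non-regular situation of [11]. It may also lie arbitrarily close to it.

The usual hard-max estimator substitutes a least-squares estimator $\hat\psi$ in (3). Take $\omega=1$, $S$ isotropic log-concave and $\psi=0$. Even with $\nu$ known, the error is $T_\nu(\hat\psi)\ge c|\hat\psi|$, which has order $\sqrt{q/n}$. Thresholding reduces the bias at zero, but can increase it nearby [20].

## 3. Q-learning with Gaussian completion

We first treat a single log-concave law. Let $X$ have an isotropic log-concave law $\mu$ on $\mathbb R^d$. For a unit vector $w$, let $p_w$ be the upper semicontinuous density of $w'X$. Define
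$$D_v(w,u)=E\big[(v'X)1\{w'X>u\}\big]-(v'w)p_w(u),\qquad \|v\|_\mu=\sup_{|w|=1,\ u\in\mathbb R}|D_v(w,u)|. \tag{4}$$
This is a seminorm, and it vanishes identically when $\mu$ is Gaussian. Since $p_w\le1$, we have $\|v\|_\mu\le2|v|$.

Let $Z$ be a standard normal variable independent of $X$. For $|m|\le\rho$, put
$$F_\mu(m,\rho,a)=E\Big|a+m'X+\sqrt{\rho^2-|m|^2}\,Z\Big|.$$
The Gaussian term completes the variance to $\rho^2$. In particular $F_\mu(b,|b|,a)=E|a+b'X|$. Once the variance is held fixed, errors in $m$ matter only through the seminorm.

**Lemma 3.1.** *If $|m|\le\rho$ and $|\bar m|\le\bar\rho$, then*
$$|F_\mu(m,\rho,a)-F_\mu(\bar m,\bar\rho,\bar a)|\le2\|m-\bar m\|_\mu+2|\rho-\bar\rho|+|a-\bar a|.$$

Now write $\nu_j$ as the law of $s_j+L_jX_j$, where $X_j$ has an isotropic log-concave law $\mu_j$ of dimension at most $q$. Take $n$ even. When $\nu$ is known, the procedure has three steps.

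**Step 1.** Compute unbiased estimators $\hat\psi_1,\hat\psi_2$ from the two halves of the sample, as specified in Section 4. Let $\bar\psi$ be their average.

**Step 2.** For each $j$, set
$$\hat a_j=s_j'\bar\psi,\qquad \hat\rho_j=(\hat\psi_1'L_jL_j'\hat\psi_2)_+^{1/2},\qquad \hat m_j\in\operatorname*{argmin}_{|m|\le\hat\rho_j}\|L_j'\bar\psi-m\|_{\mu_j}.$$

**Step 3.** Return
$$\tilde T(\nu)=\sum_jc_jF_{\mu_j}(\hat m_j,\hat\rho_j,\hat a_j). \tag{5}$$

A point mass contributes $c_j|\hat a_j|$. No tuning parameter is involved. For Gaussian covariates the choice of $\hat m_j$ is immaterial, and the method reduces to the variance estimation used in [19].

When $\nu$ is unknown, let $\nu_n=n^{-1}\sum_i\omega_i\delta_{S_i}$. Let $\Delta(\nu,\nu')$ be the Lipschitz constant of $T_\nu-T_{\nu'}$ on $\mathbb R^q$. Using only the pairs $(\omega_i,S_i)$, choose $\hat\nu\in\mathcal N(J,K)$ to minimize $\Delta(\nu_n,\cdot)$ within $1/n$. Then put
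$$\check T=\tilde T(\hat\nu)+T_{\nu_n}(\bar\psi)-T_{\hat\nu}(\bar\psi). \tag{6}$$
All minimizers are selected measurably.

## 4. Theoretical results

The procedure works because estimation noise is much smaller in the seminorm (4) than in the Euclidean norm.

**Theorem 4.1.** *Let $\mu$ be isotropic and log-concave on $\mathbb R^d$, and let $\xi\sim N(0,\Gamma)$. Then*
$$E\|\xi\|_\mu\le C\log^{5/3}(ed)\,\|\Gamma\|^{1/3}(\operatorname{tr}\Gamma)^{1/6}.$$

For $\Gamma=I$ the bound is $d^{1/6}$ up to logarithms, whereas $E|\xi|$ has order $d^{1/2}$. It is classical that typical projections are nearly Gaussian [5, 14]; see also [1] on the approximate independence of typical marginals. In Theorem 4.1 the second direction $w$ is chosen in the worst way *after* $\xi$ has been drawn. The quantity bounded is a Gaussian width, akin to the gradient complexity of Eldan [8].

We use one of the following two sampling conditions.

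**(B1)** $ESS'=I$, and the law of $S$ is a finite mixture of log-concave laws, each with second-moment matrix at most $KI$. Also $E\exp(|Y|/\sigma)\le2$. The estimator $\hat\psi_k$ is the average of $AYS$ over half $k$.

**(B2)** $Y=\beta'U+A\psi'S+\varepsilon$, where $U\in\mathbb R^p$ is a function of $H$, and $\varepsilon$ is centered Gaussian, independent of $(H,A)$, with variance at most $\sigma^2$. The estimator $\hat\psi_k$ is the least-squares estimator from half $k$.

Condition (B1) needs no model for $g$ and permits $n<q$. Under (B2), let $\mathcal E$ be the event that both Gram matrices are invertible and both $\hat\psi_k$ have conditional covariance at most $K\sigma^2I/n$ given the design. Suppose, for example, that $ESS'\succeq4I/K$ and that the regressors are non-degenerate, with comparable fourth and second moments in every direction. Then $P(\mathcal E^c)$ is exponentially small in $n$ once $n/(p+q)$ is large [26].

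Define
$$r(J,q)=(Jq)^{1/4}+J^{1/3}q^{1/6}\ell^5.$$
This has order $q^{1/4}$ for fixed $J$. It has order $(Jq)^{1/4}$ if $J\le q^{1-\alpha}$ for a fixed $\alpha>0$, and it is at most $2(Jq)^{1/4}\ell^5$ for all $J\le q$.

**Theorem 4.2.** *Assume (A), with $\nu$ known. Under (B1), for all $q$ and all even $n$,*
$$E|\tilde T(\nu)-T|\le C_K\,\frac{\sigma\,r(J,q)}{\sqrt n}.$$
*Under (B2), the same bound holds for $E[|\tilde T(\nu)-T|1_{\mathcal E}]$, for every $\psi\in\mathbb R^q$.*

**Theorem 4.3.** *Assume (A) and (B2), with $\nu$ unknown. Suppose that $n\ge q$ and $E\|n^{-1}\sum_i\omega_i^2S_iS_i'\|\le K$. Then*
$$E\big[|\check T-T|1_{\mathcal E}\big]\le C_K\left\{\frac{\sigma\,r(J,q)}{\sqrt n}+\frac{\sigma q\sqrt{\log(en/q)}}{n}+\frac{|\psi|}{\sqrt n}\right\}.$$

These bounds pass to the first-stage parameter. Define $\tilde\theta_1$ from (2) by applying (5) or (6) to each coordinate of the last term, and using sample means elsewhere.

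**Corollary 4.4.** *Fix $J$, $K$ and the dimension of $Z_1$. Suppose that $EZ_1Z_1'\succeq I/K$, and that $E|Z_1|^4$, $E(R_1+Y)^4$, $|\psi|$ and $\sigma$ are at most $K$. Suppose that Theorem 4.2 applies to each coordinate of $Z_1$, with $P(\mathcal E)\to1$ uniformly if (B2) is used. Then, uniformly over these laws,*
$$\tilde\theta_1-\theta_1=O_p(q^{1/4}/\sqrt n).$$
*The same holds with Theorem 4.3 in place of Theorem 4.2 if $q\le(n/\log n)^{2/3}$.*

Thus, under (B1) and with a known covariate law, $\tilde\theta_1$ is consistent as soon as $n/\sqrt q\to\infty$.

For the lower bounds we take $\omega=1$ and the submodel
$$Y=A\psi'S+\varepsilon,\qquad|\psi|\le\sigma,\qquad\varepsilon\sim N(0,\sigma_\varepsilon^2),\qquad\sigma^2/2\le\sigma_\varepsilon^2\le\sigma^2, \tag{7}$$
where $\varepsilon$ is independent of $(S,A)$, and $\psi$ and $\sigma_\varepsilon$ are unknown. Call $\epsilon$ a *lower bound* if every estimator of $T$ errs by at least $\epsilon$, with probability at least $1/4$, under some law in the model.

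**Theorem 4.5.** *Consider model (7).*

*(a) For each known isotropic log-concave law of $S$, and all $n$ and $q$, a lower bound is $c\sigma\min\{1,q^{1/4}/\sqrt n\}$.*

*(b) Let $1\le J\le q$ and $n\ge Cq\ell$. There is a known law of $S$ in $\mathcal N(J,1)$, with $ESS'=I$, for which a lower bound is $c\sigma(Jq)^{1/4}/\{\sqrt n\log(eJ)\}$.*

*(c) Let $n\ge q\ell^2$. Suppose that $S$ is known only to have a log-concave density between one half and twice the standard normal density. Then a lower bound is $c\sigma\{q^{1/4}/\sqrt n+q/(n\ell)\}$.*

**Remark 4.6.** The models in (a) satisfy (B1) with $\sigma$ replaced by $C\sigma$, and the estimator $0$ errs by at most $\sigma$. Hence (a) is sharp up to an absolute constant at every isotropic log-concave law. For the designs in (b) and (c), standard random matrix bounds verify the design conditions of Theorems 4.2 and 4.3, respectively, with an absolute $K$ once $n/(q\ell)$ is large. So (b) and (c) are sharp up to logarithms.

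**Remark 4.7.** For $q\le(n/\log n)^{2/3}$, knowing a log-concave covariate law does not improve the rate. For $q=n^\alpha$ with $2/3<\alpha<1$, it improves the rate by a power of $n$.

## 5. Discussion

The cost of non-regularity depends on the geometry of the covariates. In units of $n^{-1/2}$ it is $q^{1/4}$ for a known log-concave law, and nearly $q^{1/2}$ for $q$ categories. In between, the worst case is governed by the number of strata. Identifying the indifferent patients is not needed to attain these rates, and Theorem 4.2 gives consistency at sample sizes well below the number of second-stage parameters.

Several questions remain. Step 2 is a convex program, but evaluating its objective requires a supremum over directions, and we have no polynomial-time algorithm for it or for the fit $\hat\nu$. The constants have not been optimized and are large. Logarithmic gaps remain for growing $J$ and in the term $q/n$. Finally, the proofs cover two stages and two treatments, whereas [19, 21] allow more treatments. An extension would call for a version of Theorem 4.1 for intersections of half-spaces.

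## Appendix A: Proofs

We use the following known results. Here $\ell_d=\log(ed)$, and $G$ denotes a standard Gaussian vector.

**(F1)** Log-concavity is preserved by affine maps and convolution. Under a log-concave law, $(Ef^4)^{1/4}\le CE|f|$ for every affine $f$. An isotropic log-concave density on $\mathbb R$ is at most $1$, and is at least $c_0$ on $[-c_0,c_0]$ for an absolute $c_0\in(0,1)$. On $\mathbb R^2$ it is at most $Ce^{-c|x|}$. See [2, 23].

**(F2)** An isotropic log-concave vector in $\mathbb R^d$ satisfies $\operatorname{Var}f(X)\le C\ell_dE|\nabla f(X)|^2$ [16]. A law is $t$-uniformly log-concave if its density times $e^{t|x|^2/2}$ is log-concave. For such a law the inequality holds with constant $1/t$, by the Brascamp–Lieb inequality.

**(F3)** (Stochastic localization [7, 18].) Let $X$ be isotropic and log-concave with bounded support, and let $d\ge3$. Put $y_t=tX+W_t$, where $W$ is an independent Brownian motion. A subscript $t$ denotes conditioning on $(y_s)_{s\le t}$. The conditional law of $X$ is proportional to $e^{y_t'x-t|x|^2/2}\mu(dx)$. For bounded $f$, the martingale $E_tf(X)$ converges to $f(X)$ and has differential $\operatorname{Cov}_t(X,f)'d\tilde W_t$, where $\tilde W$ is a Brownian motion that does not depend on $f$. The matrix $V_t=\operatorname{Cov}_t(X)$ satisfies $\|V_t\|\le1/t$. By [18, Theorem 61],
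$$P(\|V_t\|\ge2)\le e^{-1/(Ct)}\qquad\text{for }t\le t_0:=1/(C\ell_d^2).$$

**(F4)** Let $X$ be $t$-uniformly log-concave, with a smooth density that is bounded above and away from zero on its bounded convex support. There is a symmetric matrix field $\tau$, with $0\preceq\tau\preceq I/t$, such that
$$\operatorname{Cov}(X,f(X))=E[\tau(X)\nabla f(X)],\qquad \operatorname{Var}\operatorname{tr}(B\tau)\le4E\operatorname{tr}(B\tau B\tau)$$
for smooth $f$ and symmetric $B$. Here $\tau$ is the Stein kernel given by the Hessian of the moment map. The identity and the bound $I/t$ are [10, Theorem 2.3 and Corollary 2.4], the latter based on [15]. The variance bound is [17, Theorem 5.1] applied to $\tau\mapsto\operatorname{tr}(B\tau)$, whose squared Riemannian gradient on positive definite matrices is $\operatorname{tr}(B\tau B\tau)$.

**(F5)** For $d_1\times d_2$ matrices $B_i$, by [29, Theorem 4.1.1],
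$$E\Big\|\sum_iG_iB_i\Big\|\le\sqrt{2\log(d_1+d_2)}\,\max\Big\{\Big\|\sum_iB_i'B_i\Big\|,\Big\|\sum_iB_iB_i'\Big\|\Big\}^{1/2}.$$

**(F6)** Let $X$ be centered and log-concave in $\mathbb R^d$, with covariance at most $\gamma^2I$. Then $EN(X)\le C\gamma\ell_d^2\,EN(G)$ for every seminorm $N$. The isotropic case is the theorem of [9] combined with (F2). The general case follows by a linear map, since the Gaussian mean of a seminorm increases with the covariance.

### Proof of Lemma 3.1

The function $F_\mu$ is continuous on the convex set $\{|m|\le\rho\}$, continuously differentiable in its interior, and 1-Lipschitz in $a$. It suffices to bound the other derivatives in the interior.

Put $s^2=\rho^2-|m|^2$, and let $f$ be the density of $Q=a+m'X+sZ$. By the heat equation, the derivative of $E|Q|$ with respect to $s^2$ is $f(0)$. Since $Q$ is log-concave with variance $\rho^2$, (F1) gives
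$$0\le\partial_\rho F_\mu=2\rho f(0)\le2.$$
Let $m\ne0$ and $w=m/|m|$. Using $EX=0$ and then conditioning on $Z$,
$$v'\nabla_mF_\mu=2E[(v'X)1\{Q>0\}]-2(v'm)f(0)=2E\,D_v\Big(w,-\frac{a+sZ}{|m|}\Big).$$
This is at most $2\|v\|_\mu$ in absolute value, and the bound extends to $m=0$ by continuity. Integrating along a segment proves the lemma. □

### Proof of Theorem 4.1

For $d\le2$ the claim follows from $\|v\|_\mu\le2|v|$, so let $d\ge3$. Introduce the seminorm
$$[v]=\sup_{|w|=1}\|D_v(w,\cdot)\|_{L^2(\mathbb R)}.$$
We prove that
$$E[G]\le C\ell_d^{5/2} \tag{8}$$
and that
$$\|v\|_\mu\le C[v]^{2/3}|v|^{1/3}. \tag{9}$$
In (8), and in the next sentence, the brackets denote this seminorm. The theorem then follows from Hölder's inequality, because $E[\xi]\le\|\Gamma\|^{1/2}E[G]$ and $E|\xi|\le(\operatorname{tr}\Gamma)^{1/2}$.

*An integral representation.* For $k\in C_c^\infty(\mathbb R)$, put $h(x)=\int_{-\infty}^xk$. Then
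$$\int k(u)D_v(w,u)\,du=E\{(v'X)h(w'X)\}-(v'w)Ek(w'X). \tag{10}$$
The seminorm $[v]$ is the supremum of (10) over $|w|=1$ and $\|k\|_{L^2}\le1$. Each such expression is continuous under weak convergence of isotropic laws. By Fatou's lemma, it suffices to prove (8) along a sequence of isotropic laws converging to $\mu$. Convolve $\mu$ with a small Gaussian, restrict to a large ball, and standardize. We may thus assume that $\mu$ has a smooth density, bounded above and away from zero on an ellipsoid.

Let $\tau_t$ be the kernel (F4) of the conditional law in (F3), evaluated at $X$. Taking $f$ linear shows that $E_t\tau_t=V_t$. The Itô isometry gives
$$\operatorname{Cov}(v'X,f(X))=\int_0^\infty E\{v'V_t\operatorname{Cov}_t(X,f)\}\,dt=\int_0^\infty E\{v'V_t\tau_t\nabla f(X)\}\,dt.$$
For linear $f$ this says that $\int_0^\infty EV_t^2\,dt=I$. Hence (10) equals
$$\int_0^\infty E\{k(w'X)\,v'N_tw\}\,dt,\qquad N_t=V_t\tau_t-EV_t^2,$$
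and $EN_t=0$. Since $p_w\le1$, we have $Ek(w'X)^2\le\|k\|_{L^2}^2$. Therefore
$$[v]\le\int_0^\infty\sup_{|w|=1}\{E(v'N_tw)^2\}^{1/2}\,dt. \tag{11}$$

*Two variance bounds.* Put
$$\alpha_t^2=C\big\{t^{-1}E\|V_t\|^3+(1+t\ell_d)E\|V_t\|^4\big\}.$$
We claim that, for every matrix $B$,
$$EN_t'N_t\preceq\alpha_t^2I,\qquad E\{\operatorname{tr}(B'N_t)\}^2\le\alpha_t^2\|B\|_F^2. \tag{12}$$

For the first bound, use $\tau_t^2\preceq\tau_t/t$ to obtain
$$EN_t'N_t\preceq E(\tau_tV_t^2\tau_t)\preceq t^{-1}E(\|V_t\|^2\tau_t)=t^{-1}E(\|V_t\|^2V_t).$$

For the second, let $B_t$ be the symmetric part of $B'V_t$. Conditioning at time $t$ gives
$$E\{\operatorname{tr}(B'N_t)\}^2=E\operatorname{Var}_t\operatorname{tr}(B_t\tau_t)+\operatorname{Var}\operatorname{tr}(B'V_t^2).$$
By (F4),
$$\operatorname{Var}_t\operatorname{tr}(B_t\tau_t)\le4E_t\operatorname{tr}(B_t^2\tau_t^2)\le4t^{-1}\operatorname{tr}(B_t^2V_t)\le4t^{-1}\|V_t\|^3\|B\|_F^2.$$
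In the remaining term we may take $B$ symmetric. Regard $\operatorname{tr}(BV_t^2)$ as a function of $y_t$. Its gradient is $\operatorname{Cov}_t(X,Q)$, where
$$Q=(X-E_tX)'(V_tB+BV_t)(X-E_tX).$$
The conditional Poincaré inequality in (F2) gives $\operatorname{Var}_tQ\le16t^{-1}\|V_t\|^3\|B\|_F^2$. So the squared gradient is at most
$$\|V_t\|\operatorname{Var}_tQ\le16t^{-1}\|V_t\|^4\|B\|_F^2.$$
Poincaré constants are subadditive under convolution, so that of $y_t$ is at most $C\ell_dt^2+t$. This proves (12).

*Proof of (8).* Let $e_1,\dots,e_d$ be the standard basis. Define $\mathcal T_i:\mathbb R^d\to L^2(P)$ by $\mathcal T_iw=e_i'N_tw$. The ranges lie in a common space of dimension at most $d^2$. The integrand in (11) is $\|\sum_iv_i\mathcal T_i\|$.

We have $\sum_i\mathcal T_i^*\mathcal T_i=EN_t'N_t$. For $\phi$ of unit norm in $L^2(P)$,
$$\sum_i|\mathcal T_i^*\phi|^2=\|E\phi N_t\|_F^2=\sup_{\|B\|_F=1}\big(E\{\phi\operatorname{tr}(B'N_t)\}\big)^2\le\alpha_t^2.$$
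Thus (12) and (F5) give $E\|\sum_iG_i\mathcal T_i\|\le C\ell_d^{1/2}\alpha_t$.

For $t\le t_0$, (F3) gives $E\|V_t\|^4\le16+t^{-4}e^{-1/(Ct)}\le C$, so $\alpha_t\le Ct^{-1/2}$. For $t>t_0$, the bound $\|V_t\|\le1/t$ gives $\alpha_t\le C(t^{-2}+\ell_d^{1/2}t^{-3/2})$. Hence $\int_0^\infty\alpha_t\,dt\le C\ell_d^2$, and (8) follows from (11).

*Proof of (9).* We return to a general $\mu$. Fix $w$ and $u$, and assume without loss that $v'w\ge0$. Write $p=p_w$ and $D=D_v(w,\cdot)$. The function $x\mapsto E\{(v'X)1\{w'X>x\}\}$ is $C|v|$-Lipschitz. This follows from the density bound in (F1), applied to the projection of $X$ on a plane containing $v$ and $w$.

Let $0<\epsilon\le c_0$. We find two intervals $I_-$ and $I_+$ of length $\epsilon$ with endpoint $u$. The set $\{p>p(u)\}$ is an interval that does not contain $u$. Hence $p\le p(u)$ on one side of $u$, and we take $I_-$ on that side.

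For $I_+$, suppose that $u\ge0$; the other case is symmetric. Let $0\le x\le\epsilon$ and $\vartheta=x/(u+c_0)\le\epsilon/c_0$. Log-concavity between $-c_0$ and $u$ gives
$$p(u-x)\ge p(u)^{1-\vartheta}c_0^\vartheta\ge p(u)-C\epsilon.$$
We take $I_+=[u-\epsilon,u]$.

It follows that $D\ge D(u)-C|v|\epsilon$ on $I_-$, and $D\le D(u)+C|v|\epsilon$ on $I_+$. Average over $I_-$ if $D(u)\ge0$, and over $I_+$ otherwise. The Cauchy–Schwarz inequality yields
$$|D(u)|\le[v]\,\epsilon^{-1/2}+C|v|\epsilon.$$
If $[v]=0$, let $\epsilon\to0$. Otherwise choose $\epsilon=([v]/|v|)^{2/3}$ if this is at most $c_0$. If it exceeds $c_0$, then (9) follows from $\|v\|_\mu\le2|v|$. □

### Proof of Theorem 4.2

Under (B2), condition throughout on a design in $\mathcal E$. Put $\xi_k=\hat\psi_k-\psi$ and $\gamma^2=CK\sigma^2/n$. We first show that the $\xi_k$ are independent and centered, with covariance at most $\gamma^2I$, and that
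$$E\|L_j'\xi_k\|_{\mu_j}\le C\gamma\ell^5\|L_j\|^{2/3}\|L_j\|_F^{1/3}. \tag{13}$$
Under (B2) the $\xi_k$ are Gaussian, and (13) follows from Theorem 4.1.

Under (B1), equation (1) gives $E(AYS)=\psi$. By (F1), $E(v'S)^4\le CK^2|v|^4$. Hence $E(Y^2SS')\preceq CK\sigma^2I$, which is the covariance bound.

To prove (13), drop the index $j$. Put $N(v)=\|L'v\|_\mu$ and $n_0=n/2$. With independent random signs $\epsilon_i$, symmetrization gives
$$EN(\xi_k)\le\frac2{n_0}EN\Big(\sum_{i\le n_0}\epsilon_iY_iS_i\Big).$$
Split $Y_i$ at the level $y=4\sigma\ell$, for which $P(|Y|>y)\le q^{-4}$. By Hölder's inequality,
$$E\big(Y^21\{|Y|>y\}|L'S|^2\big)\le CK\sigma^2q^{-1}\|L\|_F^2\le CK\sigma^2\|L\|^2.$$
Since $N(v)\le2|L'v|$, the large values contribute at most $C\gamma\|L\|$.

By the contraction principle, the other values contribute at most $(2y/n_0)EN(\sum_i\epsilon_iS_i)$. Condition on the signs and on the mixture labels. The sum is then log-concave, with covariance at most $n_0KI$. Its conditional mean has expected squared length at most $n_0K$. So (F6) gives
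$$EN\Big(\sum_i\epsilon_iS_i\Big)\le C\sqrt{n_0K}\,\{\ell^2EN(G)+\|L\|\}.$$
Theorem 4.1 bounds $EN(G)$ by $C\ell^{5/3}\|L\|^{2/3}\|L\|_F^{1/3}$. This proves (13).

Now fix a component, and put $a=s'\psi$, $b=L'\psi$ and $\hat b=L'\bar\psi$. Let $\tilde b$ be the Euclidean projection of $b$ on the ball of radius $\hat\rho$. It is feasible in Step 2, and $|\tilde b-b|\le|\hat\rho-|b||$. Hence
$$\|\hat m-b\|_\mu\le\|\tilde b-\hat b\|_\mu+\|\hat b-b\|_\mu\le2\|\hat b-b\|_\mu+2\big|\hat\rho-|b|\big|.$$
Lemma 3.1 gives the deterministic bound
$$|F_\mu(\hat m,\hat\rho,\hat a)-F_\mu(b,|b|,a)|\le4\|\hat b-b\|_\mu+6\big|\hat\rho-|b|\big|+|\hat a-a|. \tag{14}$$

Write $\hat\rho^2=(|b|^2+Q_1+Q_2)_+$, where $Q_1=b'L'(\xi_1+\xi_2)$ and $Q_2=\xi_1'LL'\xi_2$. Then
$$\big|\hat\rho-|b|\big|\le|Q_1|/|b|+|Q_2|^{1/2},$$
with the first term absent if $b=0$. Moreover,
$$EQ_1^2\le2\gamma^2\|L\|^2|b|^2,\qquad EQ_2^2\le\gamma^4\|LL'\|_F^2,\qquad E|\hat a-a|\le\gamma|s|.$$
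Since $M=ss'+LL'$ and $\|M\|_F^2\le\|M\|\operatorname{tr}M$, the expectation of (14) is at most
$$C\gamma\big\{\|M\|^{1/4}(\operatorname{tr}M)^{1/4}+\ell^5\|M\|^{1/3}(\operatorname{tr}M)^{1/6}\big\}.$$

It remains to sum over components. Put $t_j=|c_j|\operatorname{tr}M_j$. By (A), $\sum_jt_j\le Kq$ and $|c_j|\|M_j\|\le K$. For $\alpha\in\{1/4,1/6\}$, the Cauchy–Schwarz and Jensen inequalities give
$$\sum_j|c_j|\|M_j\|^{1/2-\alpha}(\operatorname{tr}M_j)^\alpha\le K^{1/2-\alpha}\sum_j|c_j|^{1/2}t_j^\alpha\le KJ^{1/2-\alpha}q^\alpha.$$
These are the two terms of $r(J,q)$. □

### Proof of Theorem 4.3

Let $R=T_{\nu_n}-T_{\hat\nu}$. Then
$$\check T-T=\{\tilde T(\hat\nu)-T_{\hat\nu}(\psi)\}+\{R(\bar\psi)-R(\psi)\}+\{T_{\nu_n}(\psi)-T_\nu(\psi)\}.$$
The measure $\hat\nu$ is fixed given the design. The conditional proof of Theorem 4.2 applies to any fixed member of $\mathcal N(J,K)$, so it bounds the first term. The third term has mean square at most $K|\psi|^2/n$.

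The second term is at most $|\bar\psi-\psi|\{\Delta(\nu_n,\nu)+1/n\}$. On $\mathcal E$, the conditional mean of $|\bar\psi-\psi|$ is at most $\sigma\sqrt{Kq/n}$. It remains to bound $E\Delta(\nu_n,\nu)$.

Integrating along segments shows that
$$\Delta(\nu_n,\nu)\le\sup_w\Big|\int s\operatorname{sign}(w's)\,(\nu_n-\nu)(ds)\Big|.$$
By symmetrization with Gaussian multipliers, the mean of the right side is at most
$$\frac Cn\,E\max_w\Big|\sum_iG_i\operatorname{sign}(w'S_i)\,\omega_iS_i\Big|.$$
Condition on the data. By Sauer's lemma there are at most $(en/q)^{2q}$ sign patterns. For each pattern the sum is Gaussian, with covariance at most $\Omega=\sum_i\omega_i^2S_iS_i'$. Gaussian concentration bounds the expected maximum by
$$\sqrt{\operatorname{tr}\Omega}+2\sqrt{\|\Omega\|\,q\log(en/q)}.$$
Since $E\|\Omega\|\le Kn$, we obtain $E\Delta(\nu_n,\nu)\le C\sqrt{Kq\log(en/q)/n}$. This completes the proof. □

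### Proof of Corollary 4.4

By Chebyshev's inequality, the sample means of $Z_1Z_1'$ and $Z_1(R_1+Y)$ have errors $O_p(n^{-1/2})$, uniformly. The inverse matrix and the vector in (2) are bounded. The claim follows from Theorems 4.2 and 4.3. In the second case we use $q\sqrt{\log n}/n\le q^{1/4}/\sqrt n$. □

### Proof of Theorem 4.5

We use the method of two priors. Suppose that $\Pi_0$ and $\Pi_1$ give marginal laws of the data within $1/10$ in total variation. Suppose also that each puts mass at least $4/5$ on a subset of the model, and that the values of $T$ on the two subsets are at least $2\epsilon$ apart. Then $\epsilon$ is a lower bound, because $(1-1/10-2/5)/2=1/4$.

In model (7) the data reduce to the $n\times q$ design matrix $\mathbf S$ and the responses $A_iY_i$. These follow a Gaussian linear model with coefficient $\psi$.

*Part (a).* We match variances under the two priors, as in [13]. Extra observations cannot make the problem harder, so we may assume that $n\ge\sqrt q$. Put $\delta^2=\kappa\sigma^2/(n\sqrt q)$ for a small absolute $\kappa$. Under $\Pi_0$, let $\psi=0$ and $\sigma_\varepsilon=\sigma$. Under $\Pi_1$, let $\psi\sim N(0,\delta^2I)$ and $\sigma_\varepsilon^2=\sigma^2-q\delta^2$.

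Given $\mathbf S$, the responses are centered Gaussian with covariance $\sigma^2I$ or $\sigma^2(I+B)$, where
$$B=(\delta/\sigma)^2(\mathbf S\mathbf S'-qI)\succeq-\kappa I.$$
Since $x-\log(1+x)\le x^2$ for $x\ge-1/2$, the Kullback–Leibler divergence is at most
$$E\|B\|_F^2\le(\delta/\sigma)^4\{n^2q+n\operatorname{Var}|S|^2\}\le C\kappa^2.$$
Here we used $\operatorname{Var}|S|^2\le Cq\ell$, which follows from (F2).

Under $\Pi_1$, the event $q\delta^2/100\le|\psi|^2\le\sigma^2$ has probability at least $4/5$ for small $\kappa$. On this event (F1) gives $T\ge c|\psi|\ge c\sigma q^{1/4}/\sqrt n$. Under $\Pi_0$, $T=0$.

*A reduction for (b) and (c).* Take $\sigma_\varepsilon=\sigma$. Put $\eta^2=\sigma^2/(18n)$ and $x=\psi+\eta G$, with $G$ independent of everything else. On the event $\|\mathbf S\|^2\le18n$, the responses can be generated by adding independent $N(0,\sigma^2I-\eta^2\mathbf S\mathbf S')$ noise to $\mathbf Sx$.

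Suppose that this event has probability at least $0.99$ under $\Pi_0$, and that the two laws of $(\mathbf S,x)$ are within $0.04$ in total variation. Then the two laws of the data are within $0.04+0.01+0.05=1/10$. Coordinates on which $\psi$ vanishes under both priors may be ignored here.

*Part (b).* For bounded $J$ the claim follows from (a), so let $J$ exceed a large absolute constant. Form $J$ blocks of $d=\lfloor q/J\rfloor$ coordinates. Choose one block uniformly. Let $S$ be $N(0,JI_d)$ on that block and zero on the other blocks. Any leftover coordinates are independent standard normal and have coefficient zero. This law belongs to $\mathcal N(J,1)$ and has $ESS'=I$.

The Gram matrix of the blocks is block diagonal. With probability at least $1-2Je^{-n/(3J)}$, every block receives at most $2n/J$ observations, and the corresponding standard Gaussian matrices have norm at most $3\sqrt{2n/J}$. For $n\ge Cq\ell$ this gives the required bound on the design.

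We use moment matching, following [3, 22]. Let $k_0=\lceil\log_2(25J)\rceil$. By [3, Lemma 1] and Bernstein's theorem on polynomial approximation of $|x|$, there are laws $\pi_0,\pi_1$ on $[0,1]$ with the same first $k_0$ moments and
$$\int\sqrt t\,d(\pi_1-\pi_0)\ge c/k_0.$$
Under $\Pi_i$, draw $t_j\sim\pi_i$ independently. Let block $j$ of $\psi$ be $N(0,t_j\delta\eta^2I_d)$, where $\delta=1/(2\sqrt d)$.

Let $\Lambda_t$ be the likelihood ratio of $N(0,(1+t\delta)I_d)$ to $N(0,I_d)$. Under the latter law,
$$E\Lambda_t\Lambda_{t'}=(1-\delta^2tt')^{-d/2}=\sum_{k\ge0}a_k(tt')^k,\qquad0\le a_k\le(d\delta^2)^k=4^{-k}.$$
Hence $E\{\int\Lambda_t\,d(\pi_1-\pi_0)\}^2\le\sum_{k>k_0}4^{-k}$. The two laws of $x$ are therefore within $J2^{-k_0}\le0.04$ in total variation. The design is independent of $x$ and has the same law under both priors.

With independent standard Gaussian vectors $G^{(j)}\in\mathbb R^d$, we can write
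$$T=\eta\sqrt{J/\pi}\;d^{1/4}\cdot\frac1J\sum_{j=1}^J\sqrt{t_j}\,\frac{|G^{(j)}|}{\sqrt d}.$$
The summands have second moment at most one, and their means under the two priors differ by at least $c/k_0$. The average is within $4/\sqrt J$ of its mean with probability at least $15/16$. Also $E|\psi|^2\le\sigma^2/36$, so $P(|\psi|>\sigma)\le1/36$. For large $J$ the separation is therefore at least $c\eta\sqrt J\,d^{1/4}/k_0$. Since $d\ge q/(2J)$, this proves (b).

*Part (c).* The standard normal law belongs to the class. So (a) gives the first term, and also the second when $q$ is bounded. For large $q$ we hide a non-Gaussian feature along the direction of $\psi$, in the spirit of [6].

Under both priors, let $z$ be uniform on $\{\pm q^{-1/2}\}^q$, and let $\psi=\eta\sqrt q\,z/2$. Under $\Pi_0$, let $S$ be standard normal; the required bound on the design then holds. Under $\Pi_1$, let $S$ have density $1+\delta f(z's)$ relative to the standard normal law, where
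$$f(u)=\cos(\lambda u)-e^{-\lambda^2/2},\qquad\lambda^2=4\log q,\qquad\delta=\tfrac18\sqrt{q/n}.$$
We have $|\delta f|\le1/4$ and $\{\log(1+\delta f)\}''\le2\delta\lambda^2\le1$. So this law is log-concave and belongs to the class.

The vector $x$ has the same law under both priors. Let $z,\tilde z$ be independent draws from the posterior given $x$. The mean $\chi^2$-divergence between the two conditional laws of $\mathbf S$ given $x$ is
$$E\{1+\delta^2k(z'\tilde z)\}^n-1,\qquad k(r)=e^{-\lambda^2}\{\cosh(\lambda^2r)-1\}.$$
Here $0\le k\le1$, and $k(r)\le q^{-2}$ for $|r|\le1/2$.

Unconditionally, $z'\tilde z$ is an average of $q$ independent signs, each with mean $E\tanh(1/4+Z/2)\in[0,1/4]$. Hoeffding's inequality gives $P(|z'\tilde z|>1/2)\le2e^{-q/32}$. Since $n\delta^2=q/64$, the mean divergence is at most
$$e^{1/(64q)}-1+2e^{-q/64},$$
which tends to zero.

Finally, $T$ is constant under each prior, and the two values differ by $|\psi|\,\delta\,\big|E\{|Z|f(Z)\}\big|$. Integration by parts gives
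$$E\{|Z|\cos(\lambda Z)\}=-\sqrt{2/\pi}\,\lambda^{-2}+O(\lambda^{-3}).$$
The difference is therefore at least $c\sigma q/(n\ell)$. □
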